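# The Stability Threshold of Attack-resilient Estimation with Projected Covariances Lies between 0.715 and 0.717

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attack-resilient estimator of Wan, Kim, Hovakimyan and Voulgaris, which projects its estimate and its covariance onto the active inequality constraints. Let $\delta<1$ bound the share of the unconstrained filter's prediction covariance that is inherited from the previous step. For linear systems with polyhedral constraints and bounded unconstrained covariances, we prove that the estimator is practically exponentially stable in mean square if $\delta\le0.715$. For every $\delta>0.717$, we construct a four-state system on which an unbounded attack respects the constraints and makes the estimator diverge in mean square. If only a fraction of the covariance reduction is retained, the largest fraction that is always safe is $(2+o(1))\sqrt{1-\delta}$ as $\delta\to1$.

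## I. Introduction

Unknown input filters are used to monitor cyber-physical systems because their errors do not depend on the actuator attack. Physical limits on the state offer further information. Once a filter uses these limits, however, the attacker can influence it by moving the state toward or away from them. This paper determines how much such influence the estimator of [1] can tolerate.

*Literature review.* Unbiased minimum-variance filters with unknown inputs are developed in [2]–[4]. Under equality constraints, a weighted projection reduces the error covariance by a known amount [5]; see [6] for a survey. Under inequality constraints, Gupta and Hauser [7] leave the active inequalities out of the covariance update. Rao, Rawlings and Lee [8] prove observer stability of constrained moving horizon estimation when past data are weighted by the unconstrained Riccati solution.

The algorithm of [1], developed further in [9], instead passes the projected covariance to the next step. Theorem 2 of [1] asserts stability under boundedness assumptions alone. Optimistic covariances are a classical cause of divergence [10], and we show that a further quantitative condition is needed.

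*Contribution.* Consider systems whose unconstrained filter has bounded covariances. Suppose that its state covariance $\bar P$ satisfies $A\bar PA^\top\le\delta(A\bar PA^\top+Q)$ at every step.

1. If $\delta\le0.715$, the algorithm of [1] is stable. This holds in every dimension, for time-varying systems, for any number of linear inequalities, and for adaptive attacks that respect them.
2. The constant cannot be raised above $0.717$. The counterexamples are time-invariant, have $\|A\|<1$ and one constraint, and meet the hypotheses of [1, Theorem 2]. Their attacks are unbounded.
3. Suppose the projected covariance is averaged with $\bar P$, with weights $\theta$ and $1-\theta$. Stability always holds if $\theta\delta<2\sqrt{1-\delta}/(1+\sqrt{1-\delta})$, and it can fail if $\theta\delta>2\sqrt{1-\delta}$.
4. For $\delta>3/4$, we determine the worst-case growth factor of the mean-square error of [1] up to an additive $1/4$.

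We follow the stochastic Lyapunov method of [11], but use a different Lyapunov function. One of the resulting rates contains the Kantorovich constant, familiar from least squares with incorrect weights [12]. We also use a special case of Hansen's operator inequality [13].

Section II states the problem and Section III the algorithm. Section IV gives the results, Section V gives numerical examples, and Section VI concludes. Proofs are collected in the Appendix.

## II. Preliminaries

### A. Notations

Inequalities between symmetric matrices refer to the semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. We write $\|\cdot\|$ for the Euclidean or induced norm, $\|a\|_W^2=a^\top Wa$, and $\dagger$ for the pseudoinverse. The error of an estimate $\hat a$ is $\tilde a=a-\hat a$. For $H,H'>0$, we repeatedly use the implication

$$LHL^\top\le cH'\quad\Longrightarrow\quad\|La\|^2_{(H')^{-1}}\le c\|a\|^2_{H^{-1}}.\tag{1}$$

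### B. Motivation

The projected covariance assigns zero variance to the directions of the active constraints. The true state need not lie on these constraints, so the error in those directions may be large. The proof of [1, Claim 1] derives a contraction inequality for the matrix that projects the covariance. It then transfers this inequality to the matrix that acts on the error, by comparing their norms. That comparison does not imply the required matrix inequality.

Process noise restores part of the lost covariance at every step. The question is how much process noise is enough.

### C. Problem Statement

Consider

$$x_{k+1}=A_kx_k+B_ku_k+G_kd_k+w_k,\qquad y_k=C_kx_k+v_k,\tag{2}$$

with state $x_k\in\mathbb R^n$, known input $u_k$, attack $d_k\in\mathbb R^p$, and $\operatorname{rk}(C_kG_{k-1})=p$. The noises are independent, centered and Gaussian, with covariances $Q_k>0$ and $R_k>0$. The initial error has a finite second moment.

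Let $\mathcal F_k$ be generated by the initial data and by $(u_j,d_j,w_j,v_{j+1})_{j<k}$. An attack is *admissible* if, for every $k\ge0$, the pair $(w_k,v_{k+1})$ is independent of $\mathcal F_k$ and the known constraints

$$\mathcal A_kd_k\le b_k,\qquad\mathcal B_{k+1}x_{k+1}\le c_{k+1}$$

hold almost surely. Thus $d_k$ may depend on the past and on $w_k$. Some dependence on $w_k$ is necessary for a nontrivial state constraint to hold under Gaussian noise.

An estimator is *stable* if it is practically exponentially stable in mean square. That is, there are constants $\alpha_1,\alpha_2,\alpha_3>0$ such that, for every admissible attack and every $k\ge1$,

$$\mathbb E\|\tilde x_k\|^2+\mathbb E\|\tilde d_{k-1}\|^2\le\alpha_1e^{-\alpha_2k}\,\mathbb E\|\tilde x_0\|^2+\alpha_3.$$

The problem is the following: *find how much process noise, relative to the propagated covariance, guarantees stability for all systems and all constraints.*

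## III. Algorithm Design

### A. Algorithm Statement

Fix $\theta\in(0,1]$. At step $k$, the matrices $A,B,G,Q$ carry the index $k-1$, and $C,R$ carry the index $k$.

1. *Prediction:*
$$\hat x_k^-=A\hat x_{k-1}+Bu_{k-1},\qquad P_k^-=AP_{k-1}A^\top+Q,\qquad\tilde R_k=CP_k^-C^\top+R.$$

2. *Attack estimation:*
$$P^{d,u}_{k-1}=(G^\top C^\top\tilde R_k^{-1}CG)^{-1},\qquad M_k=P^{d,u}_{k-1}G^\top C^\top\tilde R_k^{-1}.$$
Obtain $\hat d_{k-1}$ by projecting $\hat d^u_{k-1}=M_k(y_k-C\hat x_k^-)$ onto the input constraint set, with weight $(P^{d,u}_{k-1})^{-1}$.

3. *Time and measurement update:*
$$K_k=GM_k+P_k^-C^\top\tilde R_k^{-1}(I-CGM_k),\qquad\hat x_k^u=\hat x_k^-+K_k(y_k-C\hat x_k^-),$$
$$P_k^u=(I-K_kC)P_k^-(I-K_kC)^\top+K_kRK_k^\top.\tag{3}$$

4. *State projection:* Obtain $\hat x_k$ by projecting $\hat x_k^u$ onto $\{x:\mathcal B_kx\le c_k\}$, with weight $(P_k^u)^{-1}$. Let $\bar{\mathcal B}_k$ contain the active rows, and set
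$$P_k^c=P_k^u-P_k^u\bar{\mathcal B}_k^\top(\bar{\mathcal B}_kP_k^u\bar{\mathcal B}_k^\top)^\dagger\bar{\mathcal B}_kP_k^u,\qquad P_k=\theta P_k^c+(1-\theta)\bar P_k.$$

Here $\bar P_k$ and $\bar P^d_{k-1}$ denote the state and attack covariances of the unconstrained filter, which runs Steps 1–3 without projections from some $\bar P_0>0$. They are deterministic and can be computed offline. The algorithm starts from $P_0=\theta P_0^c+(1-\theta)\bar P_0$, for any fixed $0\le P_0^c\le\bar P_0$.

For $\theta=1$ this is Algorithm 1 of [1], with its two state updates merged. In line 13 of that algorithm we read $P^d$ as $P^{d,u}$, because the time update uses $\hat d^u$. The two matrices coincide when no input constraint is active, as in all our counterexamples.

### B. Derivation of the Error Dynamics

**Assumption 1.** For a constant $\delta\in(0,1)$ and all $k\ge0$,
$$A_k\bar P_kA_k^\top\le\delta\,(A_k\bar P_kA_k^\top+Q_k).$$

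This condition does not depend on coordinates or on the constraints. If $\|A_k\|\le\bar a$, $\bar P_k\le\bar pI$ and $Q_k\ge\underline qI$, it holds with

$$\delta=\big(1+\underline q/(\bar a^2\bar p)\big)^{-1},\tag{4}$$

which has the form of the contraction constant proposed in [1, Claim 1].

We normalize by the unconstrained covariance:
$$e_k=\bar P_k^{-1/2}\tilde x_k,\qquad e_k^u=\bar P_k^{-1/2}\tilde x_k^u,$$
$$U_k=\bar P_k^{-1/2}P_k^u\bar P_k^{-1/2},\qquad X_k=\bar P_k^{-1/2}P_k^c\bar P_k^{-1/2}.$$

**Lemma 1.** Under Assumption 1, there are deterministic matrices $S_k,T_k$ with $\|S_k\|^2\le\delta$ and $\|T_k\|\le1$ such that

$$N_k:=I-\theta S_k(I-X_{k-1})S_k^\top,\qquad U_k^{-1}=I+T_k(N_k^{-1}-I)T_k^\top,\tag{5}$$

$$e_k^u=U_kT_kN_k^{-1}S_ke_{k-1}+\eta_k.\tag{6}$$

The matrices $N_k,U_k$ are $\mathcal F_{k-1}$-measurable and lie between $(1-\theta\delta)I$ and $I$. Also, $0\le X_k\le U_k$. Given $\mathcal F_{k-1}$, the noise $\eta_k$ has mean zero and covariance at most $U_k$.

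## IV. Analysis

### A. Stability Analysis

The projection acts on the error like a measurement update whose posterior covariance lies between the projected and unprojected covariances.

**Lemma 2.** For every admissible attack, there is almost surely a symmetric $Y_k$ such that $X_k\le Y_k\le U_k$ and $e_k=Y_kU_k^{-1}e_k^u$.

The usual Lyapunov function is $\|e_k^u\|^2_{U_k^{-1}}$. Bounding it through $N_k\ge(1-\theta\delta)I$ gives the rate $\delta/(1-\theta\delta)$, which for $\theta=1$ requires $\delta<1/2$. We instead use one function of the covariance before the projection and another after it. Stability then reduces to two scalar inequalities.

**Lemma 3.** Let Assumption 1 hold, and put $t=\theta\delta$. Let
$$g(x)=(1-x)(\varepsilon+x),\qquad f(x)=a+\frac{cx}{x+\nu},$$
where $\varepsilon,a,\nu>0$ and $c\ge0$. Suppose that

$$g(x)\le f(x)\le r\,g(tx)\qquad\text{for all }x\in[0,1].\tag{7}$$

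Then, with $\lambda=\delta r$, every admissible attack gives
$$\mathbb E\|e_k\|^2\le\frac{f(1)}{f(0)}\lambda^k\,\mathbb E\|e_0\|^2+\frac{nf(1)}{\varepsilon}\sum_{j<k}\lambda^j.$$

**Theorem 1.** Let Assumption 1 hold, and let the attack be admissible.

(i) If $\theta=1$ and $\delta\le0.715$, then
$$\mathbb E\|e_k\|^2\le2.1\,(0.999)^k\,\mathbb E\|e_0\|^2+2100\,n.$$

(ii) For all $\theta$ and $\delta$,
$$\mathbb E\|e_k\|^2\le\lambda^k\,\mathbb E\|e_0\|^2+\frac n{1-\theta\delta}\sum_{j<k}\lambda^j,\qquad\lambda=\frac{\delta(2-\theta\delta)^2}{4(1-\theta\delta)}.$$
Here $\lambda<1$ exactly when $\theta\delta<2\sqrt{1-\delta}/(1+\sqrt{1-\delta})$.

(iii) For all $\theta$ and $\delta$,
$$\mathbb E\|\tilde d_k\|^2_{(\bar P_k^d)^{-1}}\le\frac\delta{1-\delta}\,\mathbb E\|e_k\|^2+p.$$

Hence, if $\bar P_k$ and $\bar P_k^d$ are bounded, the estimator is stable in case (i), and in case (ii) when $\lambda<1$.

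### B. Limits of Improvement

A *divergent instance* for $(\delta,\theta)$ with growth $\lambda>1$ consists of:

- a time-invariant system (2) with $\|A\|<1$, a scalar attack, one state inequality and no input constraint;
- an initialization for which $\bar P_k$ is constant, Assumption 1 holds, and $\tilde x_0\sim\mathcal N(0,P_0)$;
- an admissible attack such that, for some $c>0$,
$$\Pr\big(\|\tilde x_k\|^2\ge c\lambda^k\text{ for all }k\ge1\big)>0.$$

The mean-square error of such an instance grows exponentially. The unconstrained filter has bounded error covariance on the same system under every attack.

The next lemma builds an instance from a fixed point of (5).

**Lemma 4.** Let $0<\delta_0<\delta<1$. Let $X,T$ be $m\times m$ matrices with $0<X\le I$, $\|T\|\le1$ and $\operatorname{rk}(I-T^\top T)\le1$. Put
$$N=I-\theta\delta_0(I-X),\qquad U=\big(I+T(N^{-1}-I)T^\top\big)^{-1},\qquad F=\sqrt{\delta_0}\,UTN^{-1}.$$
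Suppose that $U-X$ is positive semidefinite of rank one, and that $\det(\mu I-F)<0$ for some $\mu>1$. Then there is a divergent instance for $(\delta,\theta)$ with $m+2$ states and growth $\mu^2$.

The attack in Lemma 4 reads neither the measurements nor the estimates. It moves the state away from the boundary at a geometric rate, and the estimate stays on the boundary.

**Theorem 2.** Divergent instances with at most four states exist in each of the following cases:

(i) $\theta=1$ and $\delta>0.717$;

(ii) $\theta\delta>2\sqrt{1-\delta}$;

(iii) $\theta=1$ and $\delta>3/4$, with any prescribed growth $\lambda\in\big(1,\frac1{4(1-\delta)}\big)$.

For $\theta=1$, these instances satisfy the hypotheses of [1, Theorem 2] on every sample path.

Now consider all systems that satisfy Assumption 1 and have bounded $\bar P_k,\bar P_k^d$, together with all constraints and initializations. Define three quantities over this class:

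- $\delta^\star$ is the supremum of the $\delta$ for which the weight $\theta=1$ is always stable;
- $\theta^\star(\delta)$ is the supremum of the weights that are always stable;
- $\lambda^\star(\delta)$ is the supremum of $\limsup_k(\mathbb E\|\tilde x_k\|^2)^{1/k}$ under admissible attacks, for $\theta=1$.

**Corollary 1.** We have
$$0.715\le\delta^\star\le0.717,\qquad\lim_{\delta\to1}\frac{\theta^\star(\delta)}{\sqrt{1-\delta}}=2,$$
and, for $\delta>3/4$,
$$\frac1{4(1-\delta)}\le\lambda^\star(\delta)\le\frac1{4(1-\delta)}+\frac14.$$

The same bounds hold if $\delta$ is specified through the norm constants in (4), since the instances satisfy that stronger condition too.

## V. Numerical Examples

### A. A System near the Threshold

Theorem 2(i) uses $\delta_0=0.717$ and

$$D=\begin{bmatrix}0.60&1.03\\1.03&1.98\end{bmatrix},\qquad O=\frac1{\sqrt5}\begin{bmatrix}2&-1\\1&2\end{bmatrix},$$

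$$N=(I+D)^{-1},\qquad X=I-\frac{I-N}{\delta_0},\qquad T=O\operatorname{diag}(1,\tau).\tag{8}$$

The number $\tau\approx0.174$ is chosen so that $U-X$ has rank one. Appendix F verifies the hypotheses of Lemma 4.

### B. The Multi-agent Model

The double integrators simulated in [1] have $\|A\|\le1.1$, $C=I$, $Q=0.1I$ and $R=0.01I$. If $\bar P_0\le R$, then $\bar P_k\le R$ for all $k$, and (4) gives $\delta<0.108$. Theorem 1(ii) gives stability with $\lambda<0.11$ for any polyhedral constraints that contain the truth. The separation constraint in [1] is not convex, so this conclusion requires a known polyhedral piece containing the state.

## VI. Conclusion

The stability theorem of [1] holds under Assumption 1 with $\delta\le0.715$ and bounded unconstrained covariances. It cannot be extended to any $\delta>0.717$. As $\delta\to1$, the fraction of the covariance reduction that can always be retained is asymptotic to $2\sqrt{1-\delta}$. We have not determined $\delta^\star$ exactly. Our counterexamples use unbounded attacks, so they do not rule out a larger threshold under bounded input constraints.

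## Appendix

### A. Proof of Lemma 1

Let the rows of $W$ form a basis of the left null space of $G$, normalized so that $W(A\bar P_{k-1}A^\top+Q)W^\top=I$. If $p=n$, then $W$ is empty and the terms containing it vanish. Put
$$S_k=WA\bar P_{k-1}^{1/2},\qquad T_k=\bar P_k^{1/2}W^\top.$$
Assumption 1 gives $S_kS_k^\top\le\delta I$. Since $\bar P_{k-1}-P_{k-1}=\theta(\bar P_{k-1}-P^c_{k-1})$, we have $WP_k^-W^\top=N_k$.

The gain $K_k$ is the unique minimizer of the trace of (3) subject to $KCG=G$ [2], [3]. This constraint says that $I-KC=HW$ for some $H$. The gains that satisfy it therefore correspond to the linear unbiased estimators of $x$ from observations of $Wx$ and $Cx$, with noise covariance $\operatorname{diag}(N_k,R)$. The stacked observation matrix has full column rank because $\operatorname{rk}(CG)=p$. The Gauss–Markov theorem gives

$$(P_k^u)^{-1}=W^\top N_k^{-1}W+C^\top R^{-1}C,\qquad I-K_kC=P_k^uW^\top N_k^{-1}W.\tag{9}$$

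Likewise, $\bar P_k^{-1}=W^\top W+C^\top R^{-1}C$. This implies $\|T_k\|\le1$, and subtracting it from (9) gives (5).

Since $K_kCG=G$, the attack cancels from the error:
$$\tilde x_k^u=(I-K_kC)(A\tilde x_{k-1}+w_{k-1})-K_kv_k.$$
Together with (9), this gives (6). The gain and the covariances $P_k^-,P_k^u$ are $\mathcal F_{k-1}$-measurable. The claims about $\eta_k$ then follow from (3) and $P_k^-\ge Q$.

Finally, suppose $0\le X_{k-1}\le I$. By (5), first $N_k$ and then $U_k$ lie between $(1-\theta\delta)I$ and $I$. Step 4 gives $0\le X_k\le U_k$, which completes the induction. ∎

### B. Proof of Lemma 2

Drop the index $k$. Let $\Pi$ be the orthogonal projector onto the range of $U^{1/2}\bar P^{1/2}\bar{\mathcal B}^\top$. Then $X=U^{1/2}(I-\Pi)U^{1/2}$. Put
$$a=U^{-1/2}e^u,\qquad a'=U^{-1/2}e,\qquad h=a-a'.$$

The KKT conditions place $\hat x-\hat x^u$ in the range of $P^u\bar{\mathcal B}^\top$, so $\Pi h=h$. Since the true state is feasible,
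$$h^\top a'=(\hat x-\hat x^u)^\top(P^u)^{-1}(x-\hat x)\ge0.$$
Thus $h^\top a\ge\|h\|^2$.

Let $\Lambda=hh^\top/(h^\top a)$ if $h\ne0$, and $\Lambda=0$ otherwise. Then $0\le\Lambda\le\Pi$ and $a'=(I-\Lambda)a$. The matrix $Y=U^{1/2}(I-\Lambda)U^{1/2}$ has the required properties. ∎

### C. Proof of Lemma 3

For $H\ge0$,
$$y^\top H(H+\nu I)^{-1}y=\min_z\big\{\nu^{-1}z^\top Hz+\|y-z\|^2\big\}.$$
Hence $f$ is increasing in the semidefinite order. Let $\|L\|\le1$. Applying the formula at $L^\top y$, with trial vectors $L^\top z$, gives the case of Hansen's inequality that we need:

$$Lf(H)L^\top\le f(LHL^\top).\tag{10}$$

Put $\beta=1+\varepsilon$, so that $g(I-H)=\beta H-H^2$. In the following claims, $S,T,N,U,Y$ carry the index $k$.

**Claim 1 (prediction).** $Sf(I-X_{k-1})S^\top\le\lambda\,g(I-N)$.

*Proof.* Let $L=S/\sqrt\delta$ and $H=L(I-X_{k-1})L^\top$. Then $0\le H\le I$ and $I-N=tH$. By (10) and (7), the left side is at most $\delta f(H)\le\delta r\,g(tH)$. ∎

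**Claim 2 (measurement).** With $\Phi=UTN^{-1}$, we have $\Phi\,g(I-N)\Phi^\top\le g(I-U)$.

*Proof.* By (5) and $TT^\top\le I$, the left side equals
$$UT\big(\beta(N^{-1}-I)+\varepsilon I\big)T^\top U\le U\big(\beta(U^{-1}-I)+\varepsilon I\big)U=\beta U-U^2.\qquad∎$$

**Claim 3 (projection).** $YU^{-1}g(I-U)U^{-1}Y\le f(I-X_k)$.

*Proof.* Since $0\le Y\le U$, we have $YU^{-1}Y\le Y$. The left side therefore equals
$$\beta YU^{-1}Y-Y^2\le g(I-Y)\le f(I-Y)\le f(I-X_k).$$
The last two steps use (7) and $Y\ge X_k$. ∎

Define $V_k=e_k^\top f(I-X_k)^{-1}e_k$. Lemma 2, Claim 3 and (1) give, almost surely,
$$V_k\le(e_k^u)^\top g(I-U_k)^{-1}e_k^u.$$
The weight on the right is $\mathcal F_{k-1}$-measurable. After substituting (6), the cross term thus has conditional mean zero. By Claims 1 and 2 and (1),
$$\mathbb E[V_k\mid\mathcal F_{k-1}]\le\lambda V_{k-1}+\operatorname{tr}\big(g(I-U_k)^{-1}U_k\big).$$
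The trace equals $\operatorname{tr}\big((\beta I-U_k)^{-1}\big)\le n/\varepsilon$. Iterating, and using $\|e_k\|^2/f(1)\le V_k\le\|e_k\|^2/f(0)$, proves the lemma. ∎

### D. Proof of Theorem 1

(i) Assumption 1 remains true when $\delta$ increases, so take $t=\delta=0.715$. Choose
$$\varepsilon=a=0.17,\qquad\nu=0.04,\qquad c=0.435^2,\qquad r=1.397.$$
The first inequality in (7) follows from the identity
$$f(x)-g(x)=\frac{x(x-0.395)^2}{x+0.04}.$$
For the second, expansion gives, for $x\in[0,1]$,
$$\begin{aligned}
(x+\nu)\big(rg(tx)-f(x)\big)&=0.0026996-0.088573014x+0.800482397x^2-0.714181325x^3\\
&\ge0.00269-0.0886x+0.8004x^2-0.7142x^3\\
&=0.7142(1-x)(x-0.06)^2+10^{-4}(1.1888-3.2488x+4.96x^2).
\end{aligned}$$
The last quadratic has negative discriminant, so the expression is positive. Lemma 3 applies with $\lambda=0.998855<0.999$ and $f(1)/f(0)=f(1)/\varepsilon<2.1$.

(ii) Take $\varepsilon=1-t$ and the constant function $f=(2-t)^2/4\le1$, which is the maximum of $g$. The concave function $g(tx)$ equals $1-t$ at $x=0$ and at $x=1$. So (7) holds with $r=(2-t)^2/(4(1-t))$, and Lemma 3 gives the bound. Since $4(1-t)=(2-t)^2-t^2$, the condition $\delta r<1$ is equivalent to $t<(2-t)\sqrt{1-\delta}$.

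(iii) We have
$$\tilde d^u_{k-1}=-M_kCA\bar P_{k-1}^{1/2}e_{k-1}-M_k(Cw_{k-1}+v_k),\qquad P^{d,u}_{k-1}=M_k\tilde R_kM_k^\top.$$
Assumption 1 gives $A\bar P_{k-1}A^\top\le\frac\delta{1-\delta}Q$, and $CQC^\top\le\tilde R_k$. By (1), the first term has squared norm at most $\frac\delta{1-\delta}\|e_{k-1}\|^2$ in the weight $(P^{d,u}_{k-1})^{-1}$.

Given $\mathcal F_{k-1}$, the second term is centered and has covariance at most $P^{d,u}_{k-1}$, so it contributes at most $p$. Projection onto a convex set containing $d_{k-1}$ does not increase the weighted error. Finally, $P_{k-1}\le\bar P_{k-1}$ implies $P^{d,u}_{k-1}\le\bar P^d_{k-1}$. ∎

### E. Proof of Lemma 4

*The system.* Since $I-T^\top T$ is positive semidefinite of rank at most one, we can append a row to $T$ and obtain $\Psi\in\mathbb R^{(m+1)\times m}$ with $\Psi^\top\Psi=I$. Write $X^{-1}-U^{-1}=bb^\top$. Fix $0<\rho<1-\delta_0/\delta$, and let $J=\operatorname{diag}(0,\dots,0,1)$ have size $m+1$.

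The state is $x=(z,\zeta,s)\in\mathbb R^m\times\mathbb R\times\mathbb R$, with
$$\begin{bmatrix}z_{k+1}\\\zeta_{k+1}\end{bmatrix}=\sqrt{\delta_0}\,\Psi z_k+w_k',\qquad s_{k+1}=d_k+w_k'',$$
$$y_k'=\zeta_k+v_k',\qquad y_k''=s_k+v_k'',$$
$$Q=\operatorname{diag}(I-\delta_0\Psi\Psi^\top-\rho J,\ 1),\qquad R=\operatorname{diag}(\rho,1).$$
The constraint is $b^\top z+s\le0$.

By (9), Step 3 performs an ordinary Kalman update of $(z,\zeta)$ from $y'$. It also sets $\hat s^u=y''$, with variance $1$ and zero cross-covariance. Only the $z$-blocks of the estimate and the covariance affect the next step.

The matrix $\bar P=\operatorname{diag}(I,\rho(1-\rho),1)\le I$ has prediction covariance $\operatorname{diag}(I,1-\rho,1)$. It is therefore a fixed point of the unconstrained recursion. We have $\|A\|^2=\delta_0$ and $Q\ge(1-\delta_0-\rho)I>0$. The constant in (4) is thus $\delta_0/(1-\rho)<\delta$.

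Initialize with $\bar P_0=\bar P$ and $P_0^c=\operatorname{diag}(X,\rho(1-\rho),1)$. Use the attack
$$d_{k-1}=-\mu^k-b^\top z_k-w''_{k-1},$$
which is a function of $z_{k-1}$ and $w_{k-1}$. It gives $b^\top z_k+s_k=-\mu^k$, so it is admissible.

*One step with an active constraint.* Suppose that the $z$-block of $P_{k-1}$ is $Z=\theta X+(1-\theta)I$, as it is for $k=1$. The filter assigns to the prediction error of $(z_k,y_k')$ the covariance
$$\Sigma=I+\Psi(N-I)\Psi^\top,\qquad\text{with}\qquad\Sigma^{-1}=I+\Psi(N^{-1}-I)\Psi^\top.$$
The leading $m\times m$ block of $\Sigma^{-1}$ is $U^{-1}$. By block inversion, the $z$-block of $P_k^u$ is $U$, and the updated $z$-error is $U[I\ \ 0]\Sigma^{-1}$ times this prediction error.

Put $\xi_k=\hat z_k-z_k$. Since $\Sigma^{-1}\Psi=\Psi N^{-1}$,
$$\hat z_k^u-z_k=F\xi_{k-1}+n_k,\qquad U=FZF^\top+\operatorname{Cov}(n_k).$$
Here $n_k$ is a fixed linear function of $(w'_{k-1},v'_k)$. Its covariance is positive definite because $I-\delta_0\Psi\Psi^\top>0$.

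Let $\gamma=Ub/(1+b^\top Ub)$, and let $h_k=b^\top\hat z_k^u+\hat s_k^u$ be the violation of the constraint. Then

$$h_k=b^\top(F\xi_{k-1}+n_k)+v_k''-\mu^k,\qquad\xi_k=F\xi_{k-1}+n_k-\gamma h_k,\tag{11}$$

where the second equation holds if $h_k>0$. In that case the projected $z$-covariance is $(U^{-1}+bb^\top)^{-1}=X$, so the $z$-block of $P_k$ is again $Z$. By induction, the filter follows (11) for as long as $h_k$ stays positive.

*The constraint stays active.* Consider (11) as a linear recursion for all $k$. Its transition matrix is $F_0=\Gamma F$, where $\Gamma=I-\gamma b^\top$. Since
$$Z\ge X=\Gamma U\Gamma^\top+\gamma\gamma^\top,$$
we have $U>F\Gamma U\Gamma^\top F^\top$. Hence $F\Gamma$, and therefore $F_0$, has spectral radius less than one.

Without noise, (11) has the solution
$$\xi_k^\circ=\mu^{k+1}(\mu I-F_0)^{-1}\gamma,\qquad h_k^\circ=c_0\mu^k.$$
Using $F=F_0+\gamma b^\top F$ and the matrix determinant lemma,
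$$c_0=b^\top F(\mu I-F_0)^{-1}\gamma-1=-\frac{\det(\mu I-F)}{\det(\mu I-F_0)}>0.$$

For $\sigma>0$, consider the event
$$\|\xi_0-\xi_0^\circ\|\le\sigma,\qquad\|n_k\|+|v_k''|\le\sigma\mu^k\quad\text{for all }k\ge1.$$
These conditions are independent, each has positive probability, and their failure probabilities are summable. The event therefore has positive probability.

On this event, stability of $F_0$ gives $|h_k-h_k^\circ|\le c_1\sigma\mu^k$, where $c_1>0$ does not depend on $k$ or $\sigma$. Choose $\sigma<c_0/c_1$. Then $h_k>0$ for every $k$, so $b^\top\hat z_k+\hat s_k=0$ for every $k\ge1$. The true value is $-\mu^k$, and hence
$$\|\tilde x_k\|^2\ge\frac{\mu^{2k}}{1+\|b\|^2}.\qquad∎$$

### F. Proof of Theorem 2

(i) Use (8). We have $\det D=0.1271$ and $\det(I+D)=3.7071$. The eigenvalues $1.29\pm\sqrt{1.537}$ of $D$ lie in $(0,2.53)$, and $2.53<\delta_0/(1-\delta_0)$. Thus $0<X<I$. For $\tau\in[0,0.175]$, the matrix $T$ meets the conditions of Lemma 4. Put
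$$j=\det(I+TDT^\top)=1.6+2.1071\tau^2.$$

For $2\times2$ matrices, $I-(I+H)^{-1}=\big(H+(\det H)I\big)/\det(I+H)$. Applying this to $D$ and to $TDT^\top$ gives
$$\delta_0O^\top(U-X)O=\frac1{3.7071}\begin{bmatrix}1.8271&1.17\\1.17&1.0071\end{bmatrix}-\frac{0.717}j\begin{bmatrix}0.6+0.1271\tau^2&1.03\tau\\1.03\tau&2.1071\tau^2\end{bmatrix}.$$

At $\tau=0$, both diagonal entries lie in $(0,0.28)$ and the off-diagonal entry exceeds $0.31$. The matrix is indefinite.

At $\tau=0.175$, the diagonal entries exceed $0.2327$ and $0.2438$, and the off-diagonal entry lies in $(0,0.238)$. Since $0.2327\cdot0.2438>0.238^2$, the matrix is positive definite.

Its smallest eigenvalue therefore vanishes at some $\tau\in(0,0.175)$. Its lower right entry is positive throughout the interval, so its rank at that point is one.

Next, direct multiplication gives
$$F=\sqrt{\delta_0}\;O\begin{bmatrix}1&1.03(1-\tau^2)/j\\0&3.7071\tau/j\end{bmatrix}.$$
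Using $\sqrt{\delta_0/5}>0.37868$, we obtain
$$\begin{aligned}
j\det(I-F)&=j+3.7071\,\delta_0\tau-\sqrt{\delta_0/5}\,\big(4.23+7.4142\tau+3.1842\tau^2\big)\\
&<-0.0018-0.1496\tau+0.9014\tau^2.
\end{aligned}$$
This convex quadratic is negative at $0$ and at $0.175$, and hence between them. Thus $\det(\mu I-F)<0$ for $\mu$ slightly above one, and Lemma 4 applies.

(ii) Choose $\delta_0<\delta$ and $\omega\in(0,1)$ such that $t=\theta\delta_0$ satisfies $t\omega>2\sqrt{1-\delta_0}$. For $u\in[1-t,1]$, put
$$X=\begin{bmatrix}u&0\\0&1\end{bmatrix}-\frac\omega2\begin{bmatrix}u&-\sqrt u\\-\sqrt u&1\end{bmatrix},\qquad N=I-t(I-X).$$
Then $0<X\le I$ and $(1-t)I\le N\le I$.

Let $\mathbf i=(1,0)^\top$. The continuous map $u\mapsto\|N\mathbf i\|^2/N_{11}$ sends $[1-t,1]$ into itself. Take $u$ to be a fixed point, and set
$$T=\mathbf i\,(N\mathbf i)^\top/\|N\mathbf i\|.$$
The singular values of $T$ are $1$ and $0$. The fixed-point equation gives $U=\operatorname{diag}(u,1)$, so $U-X$ is positive semidefinite of rank one.

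Moreover, $F=\operatorname{diag}(\varphi,0)$ with $\varphi=\sqrt{\delta_0u/N_{11}}$. Since $N_{12}=t\omega\sqrt u/2$ and $uN_{11}=N_{11}^2+N_{12}^2$,
$$\frac{N_{11}}u=1-\frac{t^2\omega^2}{4N_{11}}\le1-\frac{t^2\omega^2}4<\delta_0.$$
Hence $\varphi>1$, and Lemma 4 applies with any $\mu\in(1,\varphi)$.

(iii) Take $m=1$, $\delta_0\in(3/4,\delta)$ and a small $X\in(0,1/2)$, so that $N=1-\delta_0+\delta_0X<1/2$. Put $T=\sqrt{N/(1-N)}$. Then
$$U=\frac12>X,\qquad F^2=\frac{\delta_0}{4N(1-N)}.$$
As $X\to0$ and $\delta_0\to\delta$, we have $F^2\to1/(4(1-\delta))$. We can therefore arrange $F^2>\lambda$ and apply Lemma 4 with $\mu=\sqrt\lambda$.

In all these instances, the system matrices are constant, $Q>0$, $M_k=[0\ \ 1]$ and $\operatorname{rk}\mathcal B=1<n$. Lemma 1 gives $(1-\delta)\bar P\le P_k^u\le\bar P$ on every path. These are the hypotheses of [1, Theorem 2]. ∎

### G. Proof of Corollary 1

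The bounds on $\delta^\star$ follow from part (i) of Theorems 1 and 2. Part (ii) of the two theorems gives, for $\delta$ near one,
$$\frac{2\sqrt{1-\delta}}{\delta(1+\sqrt{1-\delta})}\le\theta^\star(\delta)\le\frac{2\sqrt{1-\delta}}\delta.$$

The lower bound on $\lambda^\star$ is Theorem 2(iii). For $\theta=1$ and $\delta>3/4$, the rate in Theorem 1(ii) exceeds one, and so it bounds $\lambda^\star$ from above. With $s=1-\delta$, this rate equals
$$\frac{(1-s)(1+s)^2}{4s}=\frac1{4s}+\frac{1-s-s^2}4\le\frac1{4s}+\frac14.\qquad∎$$
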